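# Gradient Tracking over Sector-Bounded Links: The Exact Threshold between Stability and Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies continuous-time gradient tracking in which every message passes through a sector-bounded nonlinearity, such as a logarithmic quantizer. We ask whether a small step size can always make up for a wide sector. It cannot, and we locate the boundary exactly. Let $r$ be the ratio of the sector bounds and $Q$ the condition number of the local costs. If $(\sqrt r-1)(\sqrt Q-1)<2$, small steps bring all solutions exponentially fast to an explicit neighbourhood of the optimizer, over arbitrarily switching balanced digraphs. The worst-case relative error of the averaged message then tends to $\frac{r-1}{r+1}\cdot\frac{Q+1}{2\sqrt Q}$ as the step tends to zero. If $(\sqrt r-1)(\sqrt Q-1)>2$, then for every step size there are costs for which a solution leaves the optimizer and grows exponentially. This happens with the logarithmic quantizer on a fixed complete graph, and one set of costs defeats all sufficiently small steps.

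## 1 Introduction

**Background:** In gradient tracking (GT), each agent exchanges its estimate of the optimizer and its estimate of the average gradient. Doostmohammadian, Aghasi and Zarrabi [1] proposed a version for distributed support-vector machines (D-SVM) in which both messages are distorted by a map $g$ with $\kappa\le g(z)/z\le\mathcal K$. Their admissible step size shrinks as $r=\mathcal K/\kappa$ grows, but never vanishes. The centralized case suggests the same picture, since gradient descent with a small step tolerates any relative gradient error below one, whatever the conditioning [2]. We ask: *for which sectors and costs does a small step even keep the distributed dynamics bounded?*

**Literature Review:** With ideal links, GT converges geometrically for small steps [3]. Quantizers with dynamic encoders preserve this property [4]. For memoryless quantizers, the known results include additive error bounds for subgradient methods [5] and convergence of consensus to a quantization cell [6].

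Exact convergence of log-quantized GT for small steps is asserted in [1], in [7, Theorem 2] and in [8, Theorem 1]. These arguments use the eigenvalues of a matrix frozen at each instant, which do not determine the stability of a time-varying system. Proposition 1 below gives counterexamples. The closest divergence result that we know is due to Bin, Notarnicola and Parisini [9]. There, rounding a stored variable destroys the conservation law of GT. In our model that law holds exactly.

Coarsest stabilizing quantizers and their relation to sectors are classical for linear plants [10, 11]. The inequality $(\sqrt r-1)(\sqrt Q-1)<2$ is also known in matrix analysis, where it guarantees $AB+BA\succ0$ for positive definite matrices with condition numbers $r$ and $Q$ [12]. We borrow from [13, 14] the idea of prescribing a trajectory first and interpolating a cost afterwards.

**Contributions:** Put

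$$\delta=\frac{r-1}{r+1},\qquad \gamma=\delta\,\frac{Q+1}{2\sqrt Q}.$$

Then

$$\gamma<1\iff Q<Q_c:=\Big(\frac{\sqrt r+1}{\sqrt r-1}\Big)^2\iff(\sqrt r-1)(\sqrt Q-1)<2 .$$

- For $\gamma<1$ we prove global exponential convergence to a neighbourhood of the optimizer (Theorem 1). The constants do not depend on the dimension, and $g$ may have jumps and flat parts.
- We show that $\gamma$ is the exact worst-case relative error for small steps (Theorem 1 and Proposition 1).
- For $\gamma>1$ we construct exponentially divergent solutions at every step size (Theorem 2). This is the main result. It involves no noise, delay, switching or discretization.

**Paper organization:** Section 2 collects the tools. Sections 3 and 4 give the problem and the dynamics. Sections 5 and 6 treat the two sides of the threshold, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is a standard basis vector. For $v=(v_1,\dots,v_n)$ with $v_i\in\mathbb R^m$, write $v_i^k$ for the coordinates, $\bar v=\frac1n\sum_iv_i$, and $(Pv)_i=v_i-\bar v$. We use $\langle v,v'\rangle=\frac1n\sum_iv_i^\top v_i'$ and its norm $\|\cdot\|$. A vector of $\mathbb R^m$ is identified with $n$ copies of itself.

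For $0<\mu<L$, $\mathcal F_{\mu,L}$ denotes the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $Q=L/\mu$. The set of integer powers of $r$ is $r^{\mathbb Z}$.

### 2.2 Recall on Algebraic Graph Theory

The Laplacian of nonnegative weights $W=\{w_{ij}\}$ is $(\mathcal L_Wv)_i=\sum_jw_{ij}(v_i-v_j)$. If the digraph is weight-balanced, $\mathcal L_Wv$ has mean zero. If it is also strongly connected, there are $\lambda,\Lambda>0$ such that [15]

$$\langle v,\mathcal L_Wv\rangle\ge\lambda\|Pv\|^2,\qquad\|\mathcal L_Wv\|\le\Lambda\|Pv\|.\tag{1}$$

The complete graph with weights $1/n$ has Laplacian $P$.

### 2.3 Auxiliary Results on Convex Functions

The first lemma is a form of Kantorovich's inequality. The second supplies its extremal configurations.

**Lemma 1.** *Let $f\in\mathcal F_{\mu,L}$ and $\mu_0=L\mu/(L+\mu)$. For all $x,x^*,\xi$,*

$$(\xi-x^*)^\top(\nabla f(x)-\nabla f(x^*))\ge\mu_0\Big(|\xi-x^*|^2-\frac{(Q+1)^2}{4Q}|\xi-x|^2\Big).$$

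*Proof.* Put $a=\xi-x^*$, $b=x-x^*$, $s=(L+\mu)/2$ and $t=(L-\mu)/2$. The map $v\mapsto\nabla f(v)-sv$ is $t$-Lipschitz. Hence the left side is at least

$$s\,a^\top b-t|a||b|=\frac s2\big(|a|^2+|b|^2-|a-b|^2\big)-t|a||b|\ge\frac{s^2-t^2}{2s}|a|^2-\frac s2|a-b|^2 .$$

This equals the right side. ∎

**Lemma 2.** *Let $z\in\mathbb R^d$ be nonnegative and nonzero, with cyclic shifts $z_1,\dots,z_d$ and mean shift $\bar z$. Suppose that*

$$c:=\frac{\mathbf 1^\top z}{\sqrt d\,|z|}<\frac{Q-1}{Q+1}.\tag{2}$$

*(a) There are symmetric matrices $H_i$ with spectra in $(\mu,L)$, and $k_0>0$, such that $H_iz_i=k_0(z_i-\bar z)$. In particular, $\sum_iH_iz_i=0$.*

*(b) Let $\frac{2\sqrt Q}{Q+1}<\delta_0<1$ and $z_0>0$. For every large $d$, some $z$ with entries in $(z_0(1-\delta_0),z_0(1+\delta_0))$ satisfies (2).*

*Proof.* (a) Put $a=\mathbf 1/\sqrt d$ and $v_i=z_i/|z|$. The matrix $(1+c^2)I-c(av_i^\top+v_ia^\top)$ maps $v_i$ to $v_i-ca=(z_i-\bar z)/|z|$. Its eigenvalues belong to $\{1-c,\,1+c^2,\,1+c\}$. Since $(1+c)/(1-c)<Q$, a common positive multiple of these matrices has the required spectra.

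(b) Let a fraction tending to $(1-\delta_0)/2$ of the entries tend to the upper endpoint, and the others to the lower endpoint. The mean and the mean square of the entries of $z/z_0$ both tend to $1-\delta_0^2$. Thus $c\to\sqrt{1-\delta_0^2}<(Q-1)/(Q+1)$. ∎

We also use the dimension-free form of Whitney's extension theorem.

**Lemma 3** (Wells and Le Gruyer [16, 17]; see also [18])**.** *Let $E\subset\mathbb R^m$ be any set, $\psi:E\to\mathbb R$, $b:E\to\mathbb R^m$ and $K>0$. Suppose that, for all $v,v'\in E$,*

$$\psi(v')-\psi(v)-\tfrac12(b(v)+b(v'))^\top(v'-v)\le\tfrac K4|v'-v|^2-\tfrac1{4K}|b(v')-b(v)|^2 .$$

*Then $\psi$ extends to a function on $\mathbb R^m$ whose gradient is $K$-Lipschitz and equals $b$ on $E$.*

The hypothesis holds with $K=7e$ if every pair of points, in at least one order, satisfies

$$|b(v')-b(v)|\le e|v'-v|,\qquad|\psi(v')-\psi(v)-b(v)^\top(v'-v)|\le e|v'-v|^2.\tag{3}$$

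Indeed, the left side in Lemma 3 is then at most $\frac32e|v'-v|^2$ in absolute value, and $\frac74-\frac1{28}>\frac32$.

## 3 Problem Statement

### 3.1 Mathematical Formulation

The $n$ agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_if_i$. Agent $i$ knows only $f_i$.

**Assumption 1.** Every $f_i$ belongs to $\mathcal F_{\mu,L}$.

### 3.2 Application in D-SVM

Agent $i$ holds feature vectors $\chi_{ij}$, with a constant entry for the offset, and labels $l_{ij}=\pm1$. Its smoothed hinge cost is

$$f_i(x)=|x|^2+\frac{C_s}{\beta_s}\sum_j\log\big(1+e^{\beta_s(1-l_{ij}\chi_{ij}^\top x)}\big).\tag{4}$$

This is the cost of [1] with the offset also regularized. Assumption 1 holds with $\mu=2$ and

$$Q=1+\frac{C_s\beta_s}{8}\max_i\lambda_{\max}\Big(\sum_j\chi_{ij}\chi_{ij}^\top\Big).$$

## 4 Dynamics subject to Link Nonlinearity

### 4.1 The Nonlinear Setup

**Assumption 2.** The map $g:\mathbb R\to\mathbb R$ is nondecreasing, and $0<\kappa\le g(z)/z\le\mathcal K$ for $z\ne0$, where $r=\mathcal K/\kappa>1$.

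Let $\hat g(z)=[g(z-),g(z+)]$. Both maps act coordinatewise. A constant factor can be moved from $g$ to the link weights, so we normalize $\kappa=1/(1+\delta)$ and $\mathcal K=1/(1-\delta)$. The sector condition becomes

$$|z-\xi|\le\delta|\xi|\qquad\text{for }\xi\in\hat g(z).\tag{5}$$

**Assumption 3.** The weights $W(t)$ and $A(t)$ are measurable and weight-balanced, and both satisfy (1) with fixed $\lambda,\Lambda$.

The dynamics of [1], with step size $\alpha>0$ and in the sense of Filippov [19], are

$$\dot x=-\mathcal L_W\xi-\alpha y,\qquad\dot y=-\mathcal L_A\eta+\frac d{dt}\nabla f(x),\qquad\xi\in\hat g(x),\quad\eta\in\hat g(y).\tag{6}$$

Here $\nabla f(x)_i=\nabla f_i(x_i)$, the states are locally absolutely continuous, and the messages $\xi,\eta$ are measurable. With $u=\nabla f(x)-y$, the second equation reads $\dot u=\mathcal L_A\eta$. The inclusion for $(x,u)$ is upper semicontinuous, with compact convex values and linear growth. Solutions therefore exist for all positive times.

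The mean $\bar u$ is conserved. Throughout, solutions are required to satisfy the tracking identity $\bar u=0$. The standard initialization $y_i(0)=\nabla f_i(x_i(0))$ ensures it. The choice $y(0)=0$ in [1] is the standard initialization for the tilted costs $f_i(v)-\nabla f_i(x_i(0))^\top v$.

### 4.2 The Logarithmic Quantizer

The quantizer of level $\rho$ in [1] is $q(z)=\operatorname{sgn}(z)\exp(\rho[\rho^{-1}\log|z|])$, where $[\cdot]$ rounds to the nearest integer. Its exact sector bounds are $e^{\pm\rho/2}$, so $r=e^\rho$.

Put $\theta=\sqrt r$. The *thresholds* are the points of $\pm\theta r^{\mathbb Z}$, and the *cells* are the intervals between consecutive thresholds. The normalized quantizer $g_\rho=\cosh(\rho/2)\,q$ maps each open cell to its midpoint. It satisfies $\hat g_\rho(rz)=r\hat g_\rho(z)$.

## 5 Convergence Analysis below the Threshold

**Theorem 1.** *Let Assumptions 1–3 hold and let $\gamma<\gamma_1<1$. There is $\bar\alpha>0$, depending only on $\mu,L,r,\lambda,\Lambda,\gamma_1$, such that for $\alpha\le\bar\alpha$ every solution of (6) is bounded on $[0,\infty)$ and satisfies*

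$$\|x(t)-x^*\|\le\frac{6\gamma_1}{1-\gamma_1}|x^*|+C_0\,e^{-\alpha\mu(1-\gamma_1)t/32},\tag{7}$$

*where $C_0$ depends on the initial state. Moreover, every limit point $\xi^\infty$ of $\frac1T\int_0^T\bar\xi\,dt$ as $T\to\infty$ satisfies*

$$|\xi^\infty-x^*|\le\gamma_1|\xi^\infty|.\tag{8}$$

*Proof.* Here $C$ denotes constants depending only on $\mu,L,r,\lambda,\Lambda$. Put $p_i=\nabla f_i(x_i)-\nabla f_i(x^*)$ and $R=\|\xi-x^*\|$. Then $\bar y=\bar p$, and (5) gives

$$\|p\|/L\le\|x-x^*\|\le R+\delta\|\xi\|\le2R+\delta|x^*|.\tag{9}$$

The sector bounds give

$$\frac{\|y\|^2}{1+\delta}\le\langle y,\eta\rangle=\bar y^\top\bar\eta+\langle y,P\eta\rangle\le\frac{\|p\|\|y\|}{1-\delta}+\|y\|\|P\eta\|,$$

and therefore

$$\|y\|\le r\|p\|+2\|P\eta\|.\tag{10}$$

Choose $x^\circ$ with $x^*\in\hat g(x^\circ)$. By (5), $|x^{\circ k}-x^{*k}|\le\delta|x^{*k}|$. Consider the Lur'e-type function $V=V_1+\alpha V_2$, where

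$$V_1=\frac1n\sum_{i,k}\int_{x^{\circ k}}^{x_i^k}(g(z)-x^{*k})\,dz,\qquad V_2=\frac1n\sum_{i,k}\int_0^{y_i^k}g(z)\,dz .$$

Both are nonnegative. The map $g$ has countably many jumps, and an absolutely continuous function has zero derivative almost everywhere on each level set. Hence $\dot V_1=\langle\xi-x^*,\dot x\rangle$ and $\dot V_2=\langle\eta,\dot y\rangle$ almost everywhere.

Since $y-p$ has mean zero, $\langle\xi-x^*,y\rangle=\langle\xi-x^*,p\rangle+\langle P\xi,y-p\rangle$. Lemma 1, (1) and (5) now yield

$$\dot V_1\le-\lambda\|P\xi\|^2-\alpha\mu_0(R^2-\gamma^2\|\xi\|^2)+\alpha\|P\xi\|(\|y\|+\|p\|),$$

$$\dot V_2\le-\lambda\|P\eta\|^2+\frac L{1-\delta}\|y\|\big(\Lambda\|P\xi\|+\alpha\|y\|\big).$$

Absorb the terms linear in $\|P\xi\|$ by Young's inequality, and use (9) and (10). This gives

$$\dot V\le-\alpha\lambda\|P\eta\|^2-\alpha\mu_0(R^2-\gamma^2\|\xi\|^2)+C\alpha^2\big(R^2+\gamma^2\|\xi\|^2+\|P\eta\|^2\big).$$

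For small $\alpha$, we have $\mu_1:=\mu_0-C\alpha\ge\mu/4$ and $(\mu_0+C\alpha)\gamma^2\le\mu_1\gamma_1^2$. Thus

$$\dot V\le-\tfrac12\alpha\lambda\|P\eta\|^2-\alpha\mu_1(R^2-\gamma_1^2\|\xi\|^2).\tag{11}$$

The function $v\mapsto|v-x^*|^2-\gamma_1^2|v|^2$ is convex. Integrating (11) and applying Jensen's inequality over agents and time proves (8).

For (7), put $E=\gamma_1|x^*|/(1-\gamma_1)\ge\delta|x^*|$. From $\|\xi\|^2\le R^2/\gamma_1+|x^*|^2/(1-\gamma_1)$ we get

$$R^2-\gamma_1^2\|\xi\|^2\ge(1-\gamma_1)(R^2-E^2).$$

Convexity of $V_1$ and (9) give $V_1\le R\|x-x^\circ\|\le3R^2+E^2$. With (10), this gives $V\le4R^2+2E^2+C\alpha\|P\eta\|^2$ for small $\alpha$. After decreasing $\bar\alpha$ once more, (11) implies

$$\dot V\le-\tfrac14\alpha\mu_1(1-\gamma_1)(V-6E^2).$$

Hence $V(t)\le6E^2+V(0)e^{-\alpha\mu(1-\gamma_1)t/16}$.

Finally, (5) implies $2|g(z)-x^{*k}|\ge|z-x^{*k}|-\delta|x^{*k}|$. The integrand of $V_1$ has the sign of $z-x^{\circ k}$, so each integral is at least $\frac14(|x_i^k-x^{*k}|-\delta|x^{*k}|)_+^2$. Therefore $\|x-x^*\|\le E+2\sqrt V$. Since $1+2\sqrt6<6$, (7) holds with $C_0=2\sqrt{V(0)}$. Boundedness of $y$ follows from $V_2\ge\|y\|^2/4$. ∎

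In particular, convergence is exact when $x^*=0$.

**Corollary 1.** *For the D-SVM costs (4), under the conditions of Theorem 1, the classifiers $\xi^\infty$ and $x^*$ agree on every test point $\chi$ with $|\chi^\top\xi^\infty|>\gamma_1|\chi||\xi^\infty|$.*

*Proof.* By (8), $|\chi^\top(\xi^\infty-x^*)|<|\chi^\top\xi^\infty|$. ∎

The next result shows that (8) fails with any constant below $\gamma$.

**Proposition 1.** *Let $g=g_\rho$ and $\delta<\gamma_0<\gamma$. There are $n$, $m$, quadratic costs in $\mathcal F_{\mu,L}$ and a state with $y_i=\nabla f_i(x_i)=0$ that is an equilibrium of (6) for every network and every step size. At this state all agents send the same message $\xi\ne0$, and $x^*=(1-\gamma_0)\xi$.*

*Proof.* Take a positive cell $(\xi_0(1-\delta),\xi_0(1+\delta))$. Apply Lemma 2 with $z_0=\gamma_0\xi_0$ and $\delta_0=\delta/\gamma_0$, which exceeds $\delta/\gamma=2\sqrt Q/(Q+1)$. Let $n=m=d$ and

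$$x^*=(1-\gamma_0)\xi_0\mathbf 1,\qquad x_i=x^*+z_i,\qquad f_i(v)=\tfrac12(v-x_i)^\top H_i(v-x_i).$$

Then $\sum_i\nabla f_i(x^*)=-\sum_iH_iz_i=0$. All entries of all $x_i$ lie in the chosen cell, so every agent sends $\xi_0\mathbf 1$. ∎

When $\gamma>1$ we may take $\gamma_0>1$. The agents then agree on a negative multiple of the optimizer.

**Remark 1.** There is no threshold when $m=1$, the case used for the tighter step-size bound in [1]. There $p_i=h_i(x_i-x^*)$ with scalars $h_i\in[\mu,L]$, so

$$\langle\xi-x^*,p\rangle\ge\mu(1-\delta)\|\xi\|^2-3L\|\xi\||x^*|.$$

Using this in place of Lemma 1 gives $\dot V\le-c\alpha V+C\alpha|x^*|^2$ with $c>0$, for small $\alpha$ and all $r,Q$.

## 6 Divergence Analysis above the Threshold

Distant equilibria do not by themselves produce an unbounded solution. We now show that such solutions appear at the same threshold.

**Theorem 2.** *Let $g=g_\rho$ and $\gamma>1$. For every $\alpha>0$ there are $n$, $m$ and costs $f_i\in\mathcal F_{\mu,L}$ with $x^*=0$ for which (6), on the fixed complete graph with weights $1/n$, has a solution on $\mathbb R$ satisfying*

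$$x(t)\ne0,\qquad(x,y)(t+T)=r\,(x,y)(t)$$

*for some $T>0$. A single choice of $n$, $m$ and costs works for all sufficiently small $\alpha$.*

The construction uses two motions of quadratic problems, each sustained by an artificial force. The *ladder* follows a path of equilibria to infinity under a force of small amplitude. The *domino* contains a short, fast motion during which the force hardly changes. In a stack of many phase-shifted copies, the state changes much faster than the force. Lemma 3 then absorbs the force into the costs.

In this section $g=g_\rho$ and $\mathcal L_W=\mathcal L_A=P$. Primes denote derivatives in an auxiliary time $s$.

### 6.1 Prescribed Motions

A *program* is a locally Lipschitz triple $(X,Y,U)(s)$ of network vectors, with $X>0$ entrywise and $\bar U=0$, that satisfies the following almost everywhere.

- **(P1)** $\alpha U'=P\eta$ for a measurable $\eta\in\hat g(Y)$.
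- **(P2)** For each $k$, the numbers $X_1^k,\dots,X_n^k$ lie in one closed cell. Also $X'=-Y-PZ$, where $Z\ge0$ is measurable and locally bounded, and $Z_i^k>0$ only if $X_i^k$ is the upper endpoint of that cell.

Programs can be shifted in time, multiplied by elements of $r^{\mathbb Z}$, concatenated, and stacked as separate groups of coordinates. Suppose that a program on $[0,1]$ ends at $r$ times its initial value. We extend it, together with $\eta$ and $Z$, to $\mathbb R$ by $(X,Y,U)(s+1)=r(X,Y,U)(s)$. The result is called a *cycle*.

**Lemma 4.** *Given a cycle, let $\sigma\in r^{\mathbb Z}$ be sufficiently small. If the costs satisfy $\nabla f_i(X_i(s))=U_i(s)+\sigma Y_i(s)$ for all $s$, then $x(t)=X(\alpha\sigma t)$, $y(t)=\sigma Y(\alpha\sigma t)$ solves (6).*

*Proof.* We have $u(t)=U(\alpha\sigma t)$. So $\bar u=0$ and $\dot u=P(\sigma\eta)$, with $\sigma\eta\in\hat g(y)$.

Let $\xi_i^k$ be the midpoint of the cell in (P2) plus $\alpha\sigma Z_i^k$. Then $\dot x=-\alpha y-P\xi$. The ratios $Z_i^k/X_i^k$ are periodic and hence bounded, while the jump of $g$ at a threshold is proportional to that threshold. Thus $\xi\in\hat g(x)$ for small $\sigma$. ∎

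An affine path $(X^0,U^0)$ on a compact interval, with $X^0>0$ and $\bar U^0=0$, is a *free segment* if each coordinate $k$ has one of two properties. Either all $X_i^{0,k}$ stay in one open cell, or they are equal to each other at every time.

**Lemma 5.** *Given a free segment, there is $C$ such that, for all small $\tau>0$, some program has the same end values of $(X,U)$, has $Y=0$ at both ends, and satisfies*

$$|X-X^0|+|U-U^0|\le C\tau,\qquad|X'|+|U'|\le C.$$

*The constant and the range of $\tau$ depend on $U^0$ only through a bound on its slope. The same triple is a program for all smaller $\alpha$.*

*Proof.* Fix disjoint closed intervals $I_1,I_2\subset(0,1)$ of positive length. Let $\beta_0$ be a Lipschitz 1-periodic function of mean zero, with $\beta_0(0)=0$, equal to $1$ on $I_1$ and to $\theta$ on $I_2$. Let $\beta_1,\beta_2$ be Lipschitz 1-periodic functions of mean one, supported modulo 1 in $I_1$ and $I_2$ respectively.

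Let $\phi$ increase affinely from $0$ to $\lceil1/\tau\rceil$ along the segment. For a large $K\in r^{\mathbb Z}$, independent of $\tau$, set

$$Y=K\beta_0(\phi)\mathbf 1-\beta_1(\phi)X^{0\prime},\qquad X'=-Y,\qquad U'=\beta_2(\phi)U^{0\prime},\qquad Z=0 .$$

We check (P1). On $I_1$, all entries of $Y$ lie in the open cell $(K/\theta,K\theta)$, so $P\eta=0=U'$. On $I_2$, all entries equal the threshold $K\theta$. There we take $\eta$ to be the centre of $\hat g(K\theta)$ plus $\alpha U'$, which is allowed for large $K$. At other times all entries of $Y$ coincide, and we take a common $\eta$.

After each period of $\phi$, $(X,U)$ equals $(X^0,U^0)$. This gives the end values and the estimates. Coordinates of the first kind stay in their open cell for small $\tau$. Those of the second kind remain equal across agents and positive. Thus (P2) holds. ∎

### 6.2 The Ladder

Since $\gamma>1$, Lemma 2(b) applies with $\delta_0=\delta$. Fix a large $d$ and obtain the following objects from Lemma 2.

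- Vectors $z_i\in(1/\theta,\theta)^d$ and matrices $H_i$ with $\sum_iH_iz_i=0$.
- Matrices $D_i$ with $D_i\mathbf e_i=k_0v_i$, where $v_i=\mathbf e_i-\mathbf 1/d$ and $k_0>0$. Here we use $z=\mathbf e_1$, for which $c=d^{-1/2}$.

Choose $\mu_*>0$ such that all these spectra lie in $[\mu+2\mu_*,L-2\mu_*]$. There will be $n=2d$ agents, labelled $(i,\pm)$.

Once each agent has been assigned a Hessian $\mathsf H$, the *force* of a program is $B=U-\mathsf HX$, computed agent by agent. From now on, positive constants $c,C$ may depend on the fixed objects, but not on the small parameters $\tau$ and $\epsilon$.

**Lemma 6.** *There are Hessians with spectra in $[\mu+\mu_*,L-\mu_*]$ such that, for every small $\tau$, some cycle satisfies the following on $[0,1]$: all entries of $X$ are at least $c$, $|B|\le C\tau$, and $|B'|+|X'|\le C$.*

*Proof.* Let $N$ be a power of two, and let $O_N$ be the normalized Sylvester–Hadamard matrix. It is symmetric, its entries are $\pm N^{-1/2}$, and $O_N^2=I$. Put $O=O_N\otimes I_d$ and $\tilde H_i=I_N\otimes H_i$. Give agent $(i,\pm)$ the Hessian

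$$\mathsf H_{i,\pm}=\begin{pmatrix}\tilde H_i&\pm\mu_*O\\ \pm\mu_*O&\tilde H_i\end{pmatrix}.$$

The state has two halves, each made of $N$ slots of dimension $d$. Define a piecewise affine path $S_i=(S_i^1,S_i^2)$ on $[0,1]$ as follows. All slots start at $z_i$. One slot at a time moves along

$$z_i\to\mathbf 1\to r\mathbf 1\to rz_i .$$

The vectors $\Phi^l=\frac1d\sum_i\tilde H_iS_i^l$, $l=1,2$, vanish outside the moving slot and are bounded independently of $N$. Set

$$X^0_{i,\pm}=\big(S_i^1\mp\mu_*^{-1}O\Phi^2,\ \ S_i^2\mp\mu_*^{-1}O\Phi^1\big),\qquad U^0=\mathsf HX^0 .$$

Averaging over the sign and then over $i$ gives $\bar U^0=(\Phi^1-O^2\Phi^1,\ \Phi^2-O^2\Phi^2)=0$.

The correction $X^0-S$ affects only the half in which no slot is moving. The entries of $S$ in that half rest inside open cells, and the entries of the correction are $O(N^{-1/2})$. Fix $N$ so large that the corrected entries stay in those cells.

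Then $(X^0,U^0)$ is a finite chain of free segments that ends at $r$ times its initial value. Apply Lemma 5 to each segment. The bound on $B$ follows from $U^0=\mathsf HX^0$. ∎

### 6.3 The Domino

Here the dimension is $d$. Both agents $(i,\pm)$ have Hessian $D_i$ and move identically. Put $\ell_0=(\theta-1/\theta)/4$ and $\ell=\ell_0/(d\theta)$.

For small $\tau\in r^{\mathbb Z}$, let $\beta$ be the trapezoidal function that starts at $s=0$ and has height $1/\tau$, two *ramps* of duration $\tau^2$, and a *plateau* of duration $\ell\tau-\tau^2$. Its integral is $\ell$. We call its support the *pulse*.

**Lemma 7.** *There is a cycle with the following properties on $[0,1]$. During the pulse, $X_i'=d\theta\beta\,\mathbf e_i$, and elsewhere $|X'|\le C$. On the ramps, $|B'|\le C/\tau$, and elsewhere $|B'|\le C$. Also $|B|\le C$. The cycle can be chosen independently of $\alpha$ for all sufficiently small $\alpha$.*

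*Proof.* Choose $\zeta\ge0$ such that

$$\alpha d\theta k_0\in\hat g\big(-\theta+\zeta(1-1/d)\big)-\hat g\big(-\theta-\zeta/d\big).\tag{12}$$

The right side is an upper semicontinuous interval-valued function of $\zeta$. It contains a neighbourhood of $0$ at $\zeta=0$, and it tends to $+\infty$. So such a $\zeta$ exists, and $\zeta=0$ works for all small $\alpha$.

Start at $X_i(0)=\theta\mathbf 1-2\ell_0\mathbf e_i$ and $U(0)=0$. On $[0,1/4]$ set

$$X_i'=d\theta\beta\,\mathbf e_i,\qquad Y_i=\beta(-\theta\mathbf 1+\zeta v_i),\qquad Z_i=\beta(d\theta+\zeta)(\mathbf 1-\mathbf e_i).$$

Then $X_i'+Y_i=\beta(d\theta+\zeta)v_i=-(PZ)_i$. Coordinate $i$ of $X_i$ rises from $\theta-2\ell_0$ to $\theta-\ell_0$, and its other coordinates stay at the upper endpoint $\theta$. This proves (P2).

On the plateau, $\beta\in r^{\mathbb Z}$. By (12), we can select messages $\eta_i=\eta_-\mathbf 1+(\eta_+-\eta_-)\mathbf e_i\in\hat g(Y_i)$ with $\eta_+-\eta_-=\alpha d\theta k_0\beta$. Defining $U$ by (P1) gives

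$$U_i'=d\theta k_0\beta\,v_i=D_iX_i',$$

so $B'=0$ there. Off the plateau take $\eta=g(Y)$. On the ramps this gives $|U'|\le C/\tau$, and $U'=0$ if $\zeta=0$. In particular, $|U(1/4)|\le C$.

Divide $[1/4,1]$ into five fixed intervals and perform these moves in turn.

1. Translate all agents by $-\ell_0\mathbf 1$, into the open cell.
2. Move to $X_i=\mathbf 1$, while bringing $U$ to $0$.
3. Move to $X_i=r\mathbf 1$.
4. Move to $X_i=r(X_i(0)-\ell_0\mathbf 1)$.
5. Translate all agents by $r\ell_0\mathbf 1$.

Moves 2–4 are free segments and are realized by Lemma 5. Moves 1 and 5 use constant $U$, $Z=0$, and a common Lipschitz $Y$ of one sign that vanishes at both ends. All five moves have $|X'|+|U'|\le C$. The final value is $(rX(0),0,0)$, as a cycle requires. ∎

### 6.4 Proof of Theorem 2

Take a small $\epsilon\in r^{\mathbb Z}$, and put $\tau=\epsilon^3$ and $M=\lceil\tau^{-2}\rceil$. Stack the ladder and $\epsilon$ times the domino. Then stack the $M$ time shifts of this cycle by $j/M$, for $0\le j<M$.

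The result is a cycle $(\mathbf X,\mathbf Y,\mathbf U)$. Its Hessians $\mathbf H$ are block diagonal, with spectra in $[\mu+\mu_*,L-\mu_*]$. Its force is $\mathbf B=\mathbf U-\mathbf H\mathbf X$.

Fix an agent and omit its label. For $s<t$ write $h=t-s$ and

$$\Delta=|\mathbf X(t)-\mathbf X(s)|,\qquad J=|\mathbf B(t)-\mathbf B(s)|^2+\Big|\int_s^t(\mathbf B-\mathbf B(s))^\top d\mathbf X\Big|.$$

We prove that

$$J\le C\epsilon\,\Delta^2.\tag{13}$$

Both sides are multiplied by $r^2$ under a unit time shift, so assume $t\in[0,1]$. Call $[s+j/M,\,t+j/M]$ the $j$-th *window*. Modulo 1, the starting points of the windows form a grid of spacing $1/M$.

*Step 1: upper bounds on $J$.* Let $h\le1$, so that all windows lie in $[-1,2]$. In one window, the force of the ladder changes by at most $C\min(h,\tau)$, and its path has length at most $Ch$. The ladders therefore contribute at most $CMh\min(h,\tau)$.

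Now consider the dominoes before multiplication by $\epsilon$. At any instant, at most $CM\tau$ copies are in a pulse and at most $C$ copies are on a ramp. Lemma 7 has two consequences.

- The path lengths sum to at most $CMh$, and each is at most $Ch/\tau$.
- Off the ramps, each force has variation at most $Ch$. On the ramps, the variations sum to at most $Ch/\tau$.

Both terms of $J$ thus receive at most $CMh^2+Ch^2/\tau^2\le CMh^2$. Restoring $\epsilon$, we obtain

$$J\le CMh\min(h,\tau)+C\epsilon^2Mh^2\qquad(h\le1).\tag{14}$$

On $(-\infty,2]$, geometric scaling shows that both basic cycles have length at most $C$. Their forces there are at most $C\tau$ and $C$, respectively. Hence

$$J\le CM(\tau+\epsilon^2)\qquad(h>1).\tag{15}$$

*Step 2: the dominoes separate nearby times.* There is $h_0\in(0,1/2)$, independent of $\epsilon$, such that

$$\Delta^2\ge c\,\epsilon^2Mh\min(h/\tau,1)=\frac c\epsilon Mh\min(h,\tau)\qquad(h\le h_0).\tag{16}$$

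To see this, note that each plateau lasts at least $\ell\tau/2$. If $h\le\ell\tau/4$, at least $cM\tau$ windows lie inside a plateau. Each of the corresponding dominoes moves by at least $c\epsilon h/\tau$.

If $\ell\tau/4<h\le h_0$, at least $Mh-1\ge Mh/2$ windows overlap a plateau for a duration of at least $\ell\tau/8$. Motion during a pulse has a fixed direction, so each corresponding domino moves by at least $c\epsilon$ during that pulse. The rest of the window cancels at most $C\epsilon h_0$. Taking $h_0$ small proves (16).

*Step 3: growth separates distant times.* Let $\varphi$ be the first ladder coordinate of the agent. It is positive, is Lipschitz on $(-\infty,2]$ with constant $C$, and satisfies $\varphi(s+1)=r\varphi(s)$. Comparing sums with integrals gives

$$\sum_{j=0}^{M-1}\big(\varphi(t+j/M)-\varphi(s+j/M)\big)\ge M(r-1)\int_s^t\varphi-C\ge cM\min(h,1)-C.$$

For $h\ge\tau$ the last constant is negligible, because $M\tau\ge1/\tau$. The Cauchy–Schwarz inequality yields

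$$\Delta^2\ge cM\min(h,1)^2.\tag{17}$$

For $h<\tau$, (17) follows from (16). So (17) holds for all $h>0$, and the agent's path $\mathbf X$ is injective.

We can now verify (13). By (17), the second term of (14) is at most $C\epsilon^2\Delta^2$. The first is at most $C\epsilon\Delta^2$ for $h\le h_0$, by (16), and at most $C\tau\Delta^2$ for $h_0<h\le1$, by (17). For $h>1$, combine (15) and (17).

*Step 4: construction of the costs.* Put $b=\mathbf B+\sigma\mathbf Y$. For fixed $\epsilon$, the maps $\mathbf X$ and $\mathbf Y$ are bounded, Lipschitz and of finite variation on $(-\infty,1]$. By (17) and scaling, there is $C_\epsilon$ such that, for all $s<t$,

$$|\mathbf Y(t)-\mathbf Y(s)|^2+\Big|\int_s^t(\mathbf Y-\mathbf Y(s))^\top d\mathbf X\Big|\le C_\epsilon\Delta^2 .$$

For small $\sigma\in r^{\mathbb Z}$, (13) therefore also holds with $b$ in place of $\mathbf B$, with a constant still independent of $\epsilon$.

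At the point $\mathbf X(t)$, prescribe the value $\psi=\int_{-\infty}^tb^\top d\mathbf X$ and the gradient $b(t)$. These data satisfy (3) with $e=C\sqrt\epsilon$. Fix $\epsilon$ so that $7e\le\mu_*$. Then fix $\sigma$ small enough for the preceding paragraph and for Lemma 4. Lemma 3 gives each agent an extension $\psi$ with $\mu_*$-Lipschitz gradient. Define that agent's cost by

$$f(v)=\tfrac12v^\top\mathbf Hv+\psi(v).$$

Then $f\in\mathcal F_{\mu,L}$ and $\nabla f(\mathbf X)=\mathbf U+\sigma\mathbf Y$. Letting $s\to-\infty$ gives $\nabla f(0)=0$ for every agent, so $x^*=0$. Lemma 4 supplies the solution, with $T=1/(\alpha\sigma)$.

Finally, carry out the construction for a step $\alpha_*$ at which (12) holds with $\zeta=0$. The same triple is a cycle for every $\alpha\le\alpha_*$, and Lemma 4 holds with the same $\sigma$. The same costs therefore work for all these steps. ∎

**Remark 2.** Divergence also occurs with the standard initialization, from states arbitrarily close to the optimizer. Choose a very negative $t_0$ and replace $f_i(v)$ by $f_i(v)-u_i(t_0)^\top v$. This changes neither the dynamics (6) nor the sum of the costs, and it gives $y_i(t_0)=\nabla f_i(x_i(t_0))$.

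## 7 Discussions and Future Directions

### 7.1 Concluding Remarks

A small step guarantees stability over sector-bounded links up to the condition number $Q_c$, and no further. The logarithmic quantizer is a worst link in its sector. For it, $Q_c=\coth^2(\rho/4)$, so the critical quantization level is

$$\rho_c=4\operatorname{artanh}(Q^{-1/2})\sim4/\sqrt Q\qquad(Q\to\infty).$$

The table evaluates $Q_c$ at the three levels simulated in [1] and for power-of-two quantization.

| $\rho$ | $1.6$ | $1$ | $\log2$ | $0.25$ |
|---|---|---|---|---|
| $r=e^\rho$ | $4.95$ | $2.72$ | $2$ | $1.28$ |
| $Q_c$ | $6.93$ | $16.67$ | $33.97$ | $256.67$ |

The threshold is a worst-case statement over $\mathcal F_{\mu,L}$, dimensions and network sizes. The costs in Theorem 2 are high-dimensional, need not be twice differentiable, and are not SVM losses. The theorem constructs divergent Filippov solutions and does not assert that they fill an open set.

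### 7.2 Future Research

We have not decided whether divergence is possible at $Q=Q_c$. It also remains open what the threshold is in a fixed dimension $m\ge2$, and whether quadratic costs can produce divergence at arbitrarily small steps.
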